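# Choosing the topology of a weighted automaton: $k$-grams are essentially optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When a probabilistic model is approximated by a deterministic weighted finite automaton, the best weights for a given topology can be found by counting. We study the choice of the topology. Over $\sigma$ symbols, a $k$-gram topology with at most $2m^{\ln\sigma/\varepsilon}$ states always comes within $\varepsilon$ nats per symbol of the best $m$-state automaton. We prove that no efficient algorithm can promise much more: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent cannot be brought below $\ln\sigma/\varepsilon-1$. This holds for every fixed alphabet and accuracy, even when the source is an explicit deterministic automaton whose divergence per symbol from some $m$-state automaton is polynomially small. The same limit applies to maximum likelihood estimation from a corpus.

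## 1 Introduction

A probabilistic model $p$ of sequences over an alphabet $\Sigma$ specifies, for each history $x_1\ldots x_{i-1}$, a distribution
$$p(x_i\mid x_1\ldots x_{i-1})$$
of the next symbol. In a deterministic weighted finite automaton (WFA), this distribution depends on the history only through one of finitely many states. In a $k$-gram model, that state is the last $k-1$ symbols. We ask how small an automaton can be found efficiently if it must stay close to a given source in Kullback-Leibler (KL) divergence.

Suresh, Roark, Riley and Schogol [25] split this task into selecting a topology and weighting it, and they give algorithms for the weighting. When no topology is supplied, they use a $k$-gram topology. Their experiments attribute most of the remaining loss to the topology, and they close by singling out its selection as an important problem.

There is reason to hope for something much better than $k$-grams. General automata can be far more compact. Moreover, if the source is a deterministic WFA that is exactly equivalent to an $m$-state one, minimization finds that automaton in polynomial time [18]. One might expect a lossy version of minimization to work when the equivalence is nearly exact.

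We show that this fails in the worst case, and that the $k$-gram default marks almost exactly the limit of efficient computation. Let $\sigma=|\Sigma|$, and let $\mathrm{OPT}_m$ be the least divergence per symbol attainable with $m$ states. Allow an algorithm $2m^C$ states, for a constant $C\ge1$.

- A $k$-gram topology, chosen without looking at the source, attains $\mathrm{OPT}_m+\dfrac{\ln\sigma}{C}$. This follows from a classical argument (Theorem 1).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains $\mathrm{OPT}_m+\varepsilon$ for any $\varepsilon<\dfrac{\ln\sigma}{C+1}$. This is our main result (Theorem 2 and Corollary 2).

Equivalently, the best size exponent for accuracy $\varepsilon$ lies between $\ln\sigma/\varepsilon-1$ and $\ln\sigma/\varepsilon$. For 27 characters and $\varepsilon=0.1$, it lies between 31.9 and 33.

The hard sources are easy to picture. Each sentence has a short header followed by a long body. The header determines a key, and the body lists random questions with the answers that the key prescribes. An automaton that knows the key can predict every answer, and it has two ways to learn it. It can decode the header, which takes few states if a certain graph has a good coloring. Or it can infer the key from the body, as a $k$-gram model does. We show that if the graph has no large independent set, the header is useless. We then show that inference from the body requires storing nearly all the questions in a $k$-gram window.

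Section 2 reviews earlier work. Section 3 constructs and analyzes the sources, and Section 4 draws the consequences for algorithms. Section 5 states what remains open.

## 2 Related work

We first review methods for finding automata and then known limits on them.

For a fixed deterministic topology, the KL-optimal weights are normalized expected counts [19, 25]. Topologies are commonly obtained by pruning $k$-gram models [24], merging states [4], or querying the source [26]. State merging has guarantees when the source is itself a deterministic automaton with distinguishable states [6].

That Markov models compete with all finite-state machines goes back to Ziv and Lempel [27] and to Feder, Merhav and Gutman [8]. Sharan, Kakade, Liang and Valiant [23] show that a window of $\ln m/\varepsilon$ symbols suffices for a hidden Markov source with $m$ states. They prove lower bounds on the window length and, under a conjecture about random constraint satisfaction, on the samples needed for efficient learning. Marzen and Crutchfield [16] and Feng and Meng [10] study how many states a fixed source requires. These bounds do not address the search for a small automaton when the source is known.

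Finding the smallest automaton consistent with labeled strings is NP-hard [12]. It is also hard to approximate within any polynomial of the optimum [21]. Chalermsook, Laekhanukit and Nanongkai [5] obtained the tight ratio using graph products, and Dumitru, Yoshinaka and Shinohara [7] treat prefix-closed samples. Hardness is also known for training probabilistic automata over large alphabets [1], for learning them from samples if noisy parity is hard [14], and for a form of approximate minimization of limit-average automata [17].

Our proof borrows several ideas. The header uses tuples of vertices, as in [5], and an XOR amplification like that of Assadi and N [3]. The analysis of the body belongs to the line of memory lower bounds begun by Raz [22] and generalized by Garg, Raz and Tal [11]. Those bounds lose a constant factor in the memory, which here would be a constant factor in the exponent. We therefore argue directly. We use decompositions into spread families [2, 15], in the spirit of approximation by nonnegative juntas [13], together with Maurey's sampling argument [20].

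The present result differs from this work in three ways. It assumes complete knowledge of the source. It tolerates a constant loss per symbol, the scale on which perplexities are compared. And it identifies the leading constant in the tradeoff between size and loss.

## 3 Theoretical analysis

### 3.1 Probabilistic models

Let $\Sigma$ have $\sigma\ge2$ symbols, and let $\dashv$ be an additional end marker. A *sentence* is a string in $\Sigma^*{\dashv}$, and its length $|x|$ includes the marker. A *source* is a distribution on sentences with finite expected length.

A *model* $q$ is a deterministic probabilistic WFA. It has a finite set of states, an initial state, a transition function on $\Sigma$, and a distribution on $\Sigma\cup\{\dashv\}$ at each state. We do not count the final state. A missing transition is treated as having weight zero and an arbitrary destination. Models given to or returned by algorithms have rational weights.

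The cross-entropy and the divergence per symbol are
$$h(p,q)=\frac{\mathbb E_{x\sim p}[-\ln q(x)]}{\mathbb E_{x\sim p}|x|},\qquad d(p\|q)=h(p,q)-h(p,p)=\frac{D(p\|q)}{\mathbb E_{x\sim p}|x|}.$$
The perplexity is $e^{h(p,q)}$. We write $\mathrm{OPT}_m(p)$ for the infimum of $d(p\|q)$ over models with at most $m$ states.

### 3.2 $k$-gram topologies

The states of the $k$-gram topology are the strings of length less than $k$. The current state is the last $k-1$ symbols, or the whole history if it is shorter. There are at most $2\sigma^{k-1}$ states. The following is a form of the classical comparison [8, 23, 27] for finite sentences.

**Lemma 1.** *For every model $q$ with $m$ states, some model $\bar q$ on the $k$-gram topology satisfies, for all sentences $x$,*
$$-\ln\bar q(x)\le-\ln q(x)+|x|\,\frac{\ln m}{k}.$$

*Proof.* Let $r(w)$ be the probability that $q$, started in a uniformly random state, begins by emitting $w$. Put $r(y\mid w)=r(wy)/r(w)$, and take this to be uniform if $r(w)=0$.

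For each offset $o\in\{0,\dots,k-1\}$, cut $x$ after every position $c\equiv o\pmod k$ with $0\le c<|x|$. Let the predictor $q_o$ follow $q$ before the first cut. Afterwards it uses $r(\cdot\mid w)$, where $w$ is the text since the latest cut. The mixture $r$ puts weight $1/m$ on the true state of $q$, so each cut increases the loss by at most $\ln m$. The $k$ offsets have $|x|$ cuts in total.

Let $\bar q$ average the $k$ predictions at each position. At a position $i\ge k$, this is the average of $r(\cdot\mid w)$ over the suffixes $w$ of the history of lengths $0,\dots,k-1$. At a position $i<k$, the state is the whole history. Hence $\bar q$ has the $k$-gram topology. By convexity of $-\ln$, its loss is at most the average loss of the $q_o$. ∎

### 3.3 Sources built from graphs

Fix integers $a\ge12$, $b\ge1$ and $R\ge1$. Let $G$ be a graph without isolated vertices on $[n]=\{1,\dots,n\}$, where $n=\sigma^\nu$. Write $\chi(G)$ for its chromatic number and $\alpha(G)$ for its independence number. An element of $[n]$ is written as a *word* of $\nu$ symbols. Throughout, $n$ is sufficiently large, and asymptotic notation depends only on $\sigma,a,b,R$. Set
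$$A=n^a,\qquad Q=n^b,\qquad W=AQ,\qquad T=n^4,\qquad \eta=n^{-5},\qquad \kappa=Qn^{11},$$
$$t=(a-11)R,\qquad m=n^{bR+a+21},\qquad M=n^{t-5}=\eta\,(W/\kappa)^R.$$
Let $N=2^B$ be the least power of two with $N\ge Q^Rn^{16}$.

A *table* is a function $\omega:[T]\times[A]\to[Q]$. Given one table $\omega_s$ for each key $s\in\{0,1\}^B$, the source $p$ generates a sentence as follows.

**Header.** A *challenge* consists of $t+2$ words $u_1,\dots,u_t,i,w$. The vertices $u_1,\dots,u_t$ and the index $i\in[t]$ are uniform and independent. A fair bit $e$, the *label*, is drawn but not written. If $e=0$ then $w=u_i$, and if $e=1$ then $w$ is a uniform neighbor of $u_i$. The header has $B$ groups of $n^3$ challenges, all independent. The XOR of the labels in each group gives one bit of the key $S$.

**Body.** For $j=1,\dots,T$, draw a uniform *question* $Y_j\in[A]$ and write the *block* $X_j=(Y_j,\omega_S(j,Y_j))$ as $a+b$ words. Its second component is the *answer*. Finally write $\dashv$.

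The header has $\ell=(t+2)Bn^3=O(n^3\log n)$ words. Every sentence therefore has length
$$(\ell+(a+b)T)\nu+1=(1+o(1))\,T\,\frac{\ln W}{\ln\sigma}.\tag{1}$$

**Lemma 2.** *For any tables, a model equal to $p$ can be constructed in time polynomial in $n$, and*
$$h(p,p)=\frac{a}{a+b}\ln\sigma+o(1).$$
*If $\chi(G)\le n^{1/t}$, then some model $q^*$ with at most $m$ states gives probability $n^{-(\ell+aT)}$ to every sentence in the support of $p$, and $d(p\|q^*)=O(\log n/n)$.*

*Proof.* To generate $p$, it suffices to store the position, a $B$-bit register accumulating the key, and the part of the current challenge or block written so far. Each label is determined by whether $w=u_i$, so the automaton is deterministic. It has polynomially many states, and its weights are computed by enumerating challenges.

The questions are independent and uniform, and together with the header they determine the sentence. Thus the entropy of $p$ satisfies
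$$aT\ln n\le H(p)\le(\ell+aT)\ln n.\tag{2}$$
With (1), this gives $h(p,p)$.

Now fix a proper coloring with at most $n^{1/t}$ colors. While reading a challenge, $q^*$ stores only the colors of $u_1,\dots,u_t$, which take at most $n$ joint values. The label is $0$ exactly when $w$ has the color of $u_i$. The position, the key register, the colors, the index and the current partial word take $O(Nn^5\log^2n)$ values. In the body, $q^*$ stores the position, the key and the current question, which take $O(Nn^{a+4}\log n)$ values. The total is at most $m$.

Let $q^*$ predict header and question symbols uniformly on $\Sigma$, and predict the answers and $\dashv$ with certainty. This gives the stated probability. By (2), $D(p\|q^*)\le\ell\ln n$, and we divide by (1). ∎

The rest of this section treats graphs with $\alpha(G)\le n^{1/t}$. For a model reading a random sentence, let $V_0$ be its state after the header and $V_j$ its state after block $j$.

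### 3.4 Reading the header

**Lemma 3.** *Suppose $\alpha(G)\le n^{1/t}$ and the model has at most $M$ states. Then $(V_0,S)$ is within total variation $Be^{-n/(8t^2)}$ of $(V_0,S')$, where $S'$ is an independent uniform key.*

*Proof.* Consider one challenge, entered in a fixed state. Let $U$ be the state after $u_1,\dots,u_t$, and call $Z=(U,i,w)$ the *view*. The state at the end of the challenge is a function of the view. For each possible value $v$ of $U$, put
$$I_{v,i}=\Big\{x\in[n]:\ \Pr[u_i=x\mid U=v]\ge\frac1{4tn}\Big\}.$$
By a union bound, $u_i\in I_{U,i}$ holds for all $i$ with probability at least $3/4$.

Call $v$ *confused* if some $I_{v,i}$ contains both ends of an edge. If $v$ is not confused, then $\prod_i|I_{v,i}|\le\alpha(G)^t\le n$. Therefore
$$\Pr[U\text{ is not confused}]\le\frac14+\frac{Mn}{n^t}\le\frac12.$$

Let $v$ be confused, with an edge $xx'$ inside $I_{v,i}$. The view $(v,i,x)$ arises with label $0$ when $u_i=x$, and with label $1$ when $u_i=x'$. With either label, its probability is at least
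$$\Pr[U=v]\cdot\frac1{2t}\cdot\frac1{4tn}\cdot\frac1n.$$
Define the bias $\beta=\big|\mathbb E[(-1)^e\mid Z]\big|$. Summing over confused states gives
$$\mathbb E\beta=1-2\sum_z\min_{c\in\{0,1\}}\Pr[Z=z,\ e=c]\le1-\frac1{8t^2n^2}.\tag{3}$$

Now consider the whole header. The state entering each challenge after the first is determined by the previous view. The joint law of views and labels is thus a product with one factor per challenge, and each factor involves only one label. Given all the views, the labels are consequently independent, each with the bias defined above for its entering state.

It follows that the key bits are independent given the views, and that the bias of each is the product of the $n^3$ biases in its group. Inequality (3) holds for every entering state. By successive conditioning, this product has expectation at most $e^{-n/(8t^2)}$. The conditional distance of $S$ from uniform is at most the sum of the $B$ biases, and $V_0$ is a function of the views. ∎

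### 3.5 Random tables

We choose the $N$ tables independently and uniformly. For a function $f$ on tables, write $\mu(f)$ for its mean over all tables and $\hat\mu(f)$ for its mean over the $N$ chosen ones.

A *record* is a set $\rho$ of triples $(j,y,z)\in[T]\times[A]\times[Q]$ with distinct values of $j$. It describes some of the blocks of a body. Define
$$L_\rho(\omega)=Q^{|\rho|}\,\mathbf 1\big[\omega(j,y)=z\text{ for all }(j,y,z)\in\rho\big].$$
This is the likelihood ratio of those blocks under $\omega$ against uniformly random blocks. We have
$$\mu(L_\rho)=1,\qquad \mu(L_\rho L_{\rho'})\le Q^{|\rho\cap\rho'|}.\tag{4}$$
For the inequality, note that $\rho\cup\rho'$ is either contradictory or prescribes $|\rho\cup\rho'|$ distinct table entries.

Call a random record $\rho$ *spread around* a fixed record $\tau$ if it always satisfies $\tau\subseteq\rho$ and $|\rho|\le R$, and if
$$\Pr[\xi\subseteq\rho]\le\kappa^{-|\xi|}$$
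for every set $\xi$ of triples disjoint from $\tau$. The next lemma says that a mixture of such records carries almost no information about the key beyond $\tau$.

**Lemma 4.** *With probability $1-o(1)$, the tables have both of the following properties.*

*(i) Every record $\rho$ with $|\rho|\le R$ satisfies $|\hat\mu(L_\rho)-1|\le\eta$.*

*(ii) For every $\tau$ and every random record $\rho$ spread around $\tau$, the function $f=\mathbb E_\rho L_\rho$ satisfies $\hat\mu(|f-L_\tau|)\le24\eta$.*

We call such tables *good*.

*Proof.* There are at most $K=(TW+1)^R$ records of size at most $R$, and $K$ is polynomial in $n$. Since $0\le L_\rho\le Q^R$, Chernoff's bound shows that (i) fails with probability at most $2K\exp(-\eta^2N/(3Q^R))=o(1)$.

Property (ii) concerns infinitely many functions, so we first control a finite family. For a record $\tau$ with $|\tau|\le R$, set $J=Q^{R-|\tau|}/\eta^2$. Consider every average $g$ of $J$ functions $L_\rho$ with $|\rho|\le R$, repetitions allowed. We claim that with probability $1-o(1)$, all such pairs $(\tau,g)$ satisfy
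$$\mu\big((L_\tau-g)_+\big)\le4\eta\quad\Longrightarrow\quad\hat\mu\big((L_\tau-g)_+\big)\le8\eta.\tag{5}$$
The function $(L_\tau-g)_+$ takes values in $[0,Q^{|\tau|}]$. By Chernoff's bound, a given pair violates (5) with probability at most
$$\exp\Big(-\frac{4\eta N}{3Q^{|\tau|}}\Big)\le e^{-nJ}.$$
There are at most $K^J$ choices of $g$ for each $\tau$. The total failure probability is at most $K^2e^{-n}$, proving the claim.

Assume (i) and (5), and let $\rho$ be spread around $\tau$. Then $f=L_\tau f'$, where $f'=\mathbb E_\rho L_{\rho\setminus\tau}$. For an independent copy $\rho'$ of $\rho$, (4) gives
$$\mu(f'^2)\le\mathbb E\,Q^{|(\rho\cap\rho')\setminus\tau|}\le\mathbb E_\rho\sum_{\xi\subseteq\rho\setminus\tau}Q^{|\xi|}\Pr[\xi\subseteq\rho']\le\Big(1+\frac Q\kappa\Big)^R\le1+\eta^2.$$
The factors $L_\tau$ and $f'$ involve disjoint sets of indices $j$, so they are independent under $\mu$. Both have mean one. Hence
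$$\mu(|f-L_\tau|)=\mu(|f'-1|)\le\eta.\tag{6}$$

To pass from $\mu$ to $\hat\mu$, let $g$ average $L_\rho$ over $J$ independent copies of $\rho$. For every table $\omega$,
$$\operatorname{Var}g(\omega)\le\frac{Q^Rf(\omega)}J=\eta^2L_\tau(\omega)f(\omega),$$
where the equality uses that $f$ vanishes wherever $L_\tau$ does. Thus $\mathbb E|g-f|\le\eta(L_\tau+f)/2$ pointwise. Averaging under $\mu$ and $\hat\mu$ and using (i), we can fix $g$ with
$$\mu(|g-f|)+\hat\mu(|g-f|)\le3\eta.$$
By (6), this $g$ meets the hypothesis of (5). It follows that $\hat\mu((L_\tau-f)_+)\le11\eta$. Using (i) once more,
$$\hat\mu(|f-L_\tau|)=\hat\mu(f-L_\tau)+2\hat\mu\big((L_\tau-f)_+\big)\le2\eta+22\eta.\qquad∎$$

### 3.6 Reading the body

We now show that, as far as the key is concerned, a state behaves like a record of fewer than $R$ blocks. Such a record is too short to help predict another block.

**Lemma 5.** *Suppose the tables are good and the model has at most $M$ states. Suppose it enters the body in a random state $V_0$ independent of the uniform key. Then for each $j\le T$, the law of $(V_{j-1},X_j)$ is within $\ell_1$ distance $27/n$ of a law under which $X_j$ is uniform and independent of $V_{j-1}$.*

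*Proof.* Write $\Pr_\omega$ for probabilities when the body is generated from table $\omega$. Write $\Pr_0$ and $\mathbb E_0$ for the experiment in which $V_0$ has the same law but the blocks are independent and uniform on $[A]\times[Q]$.

In the latter experiment we construct records $\rho_j\subseteq\{(i,X_i):i\le j\}$. Each is a function of $V_0,X_1,\dots,X_j$, has size less than $R$, and satisfies
$$\sum_v\hat\mu\Big(\big|\Pr\nolimits_\omega[V_j=v]-\mathbb E_0[\mathbf 1_{V_j=v}L_{\rho_j}(\omega)]\big|\Big)\le27j\eta.\tag{7}$$
Here $\hat\mu$ averages over $\omega$. For $j=0$, take $\rho_0=\emptyset$. Suppose $\rho_{j-1}$ has been constructed.

*Adding a block.* Put $\rho^+=\rho_{j-1}\cup\{(j,X_j)\}$, so that $|\rho^+|\le R$. Under $\Pr_\omega$, block $j$ equals $x$ with probability $L_{\{(j,x)\}}(\omega)/W$, independently of the past. Multiply the differences in (7) for $j-1$ by this probability and sum over $x$. This yields
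$$\sum_{v,x}\hat\mu\Big(\big|\Pr\nolimits_\omega[V_{j-1}=v,X_j=x]-\mathbb E_0[\mathbf 1_{V_{j-1}=v,\,X_j=x}L_{\rho^+}(\omega)]\big|\Big)\le27(j-1)\eta.\tag{8}$$

By Lemma 4(i), $\hat\mu(L_{\rho^+})$ is always within $\eta$ of $1$. So (8) shows that the true law of $(V_{j-1},X_j)$ is within $27j\eta\le27/n$ of its law under $\Pr_0$. This is the conclusion of the lemma for $j$.

Since $V_j$ is a function of $(V_{j-1},X_j)$, inequality (8) also gives (7) with $\rho^+$ in place of $\rho_j$ and with right side $27(j-1)\eta$. It remains to shorten $\rho^+$ at a cost of at most $27\eta$.

*Shortening the record.* Fix a state $v$. Give each record $\rho$ the weight $\pi(\rho)=\Pr_0[V_j=v,\ \rho^+=\rho]$. Start with the family $\mathcal F$ of all records of size at most $R$, and write $\mathcal F_\tau=\{\rho\in\mathcal F:\tau\subseteq\rho\}$. While $\pi(\mathcal F)>\eta/M$, choose an inclusion-maximal $\tau$ with
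$$\pi(\mathcal F_\tau)\ge\kappa^{-|\tau|}\pi(\mathcal F).$$
Such a set exists because $\emptyset$ satisfies the inequality. Assign the *core* $\tau$ to all members of $\mathcal F_\tau$ and delete them from $\mathcal F$. When the process stops, assign the core $\emptyset$ to the remaining records.

Consider one round. For nonempty $\xi$ disjoint from $\tau$, maximality gives
$$\pi(\mathcal F_{\tau\cup\xi})<\kappa^{-|\tau|-|\xi|}\pi(\mathcal F)\le\kappa^{-|\xi|}\pi(\mathcal F_\tau).$$
So a record drawn from $\mathcal F_\tau$ in proportion to $\pi$ is spread around $\tau$. Also, the event $\tau\subseteq\rho^+$ prescribes $|\tau|$ independent uniform blocks, so
$$\kappa^{-|\tau|}\frac\eta M<\pi(\mathcal F_\tau)\le W^{-|\tau|}.$$
Thus $(W/\kappa)^{|\tau|}<M/\eta=(W/\kappa)^R$, and $|\tau|<R$.

Carry out this process for every state, and let $\rho_j$ be the core assigned to $\rho^+$ at state $V_j$. Replace $\rho^+$ by $\rho_j$ in the left side of (7). By Lemma 4(ii), each deleted family increases it by at most $24\eta\,\pi(\mathcal F_\tau)$. Over all states and rounds, this adds up to at most $24\eta$.

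The remaining records have total weight at most $\eta$ over all states. For each of them, $\hat\mu(|L_\rho-1|)\le3$ by Lemma 4(i). They add at most $3\eta$, which proves (7) for $j$. ∎

Together, the last three lemmas show that a model with $M$ states does essentially no better than guessing symbols uniformly.

**Corollary 1.** *If $\alpha(G)\le n^{1/t}$ and the tables are good, then every model $q$ with at most $M$ states has $h(p,q)\ge(1-o(1))\ln\sigma$.*

*Proof.* The body depends on the header only through $S$. By Lemmas 3 and 5, the law of $(V_{j-1},X_j)$ under $p$ is within total variation $O(1/n)$ of one in which $X_j$ is uniform and independent of $V_{j-1}$.

Let $r(x\mid v)$ be the probability that $q$ emits block $x$ from state $v$. For each $v$, at most a $1/\ln n$ fraction of the $W$ blocks have $r(x\mid v)>(\ln n)/W$. Since $-\ln r\ge0$,
$$\mathbb E[-\ln r(X_j\mid V_{j-1})]\ge\Big(1-\frac1{\ln n}-O\Big(\frac1n\Big)\Big)(\ln W-\ln\ln n)=(1-o(1))\ln W.$$
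Sum over $j$, discard the nonnegative loss on the other symbols, and divide by (1). ∎

## 4 Algorithms

We now compare what the $k$-gram algorithm guarantees with what any efficient algorithm can guarantee. The parameters $\sigma$, $C$ and $\varepsilon$ are constants.

### 4.1 The $k$-gram algorithm

**Theorem 1.** *Fix $\sigma\ge2$ and a rational $C\ge1$. Given $m\ge1$ and a source $p$ represented as a model, one can find in polynomial time a model $q$ with at most $2m^C$ states and*
$$d(p\|q)\le\mathrm{OPT}_m(p)+\frac{\ln\sigma}C.$$

*Proof.* If $p$ has at most $m$ states, return it. Otherwise take $k=1+\lfloor C\ln m/\ln\sigma\rfloor$. The $k$-gram topology has at most $2m^C$ states, and $(\ln m)/k\le(\ln\sigma)/C$.

On a deterministic topology that accepts the support of $p$, the divergence is minimized by normalizing the expected transition counts at each state [25, Lemma 2]. These counts are found by solving a linear system on the product of $p$ with the topology. Lemma 1 bounds the resulting divergence. ∎

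### 4.2 Limits for a WFA source

We use the following theorem of Feige and Kilian [9], whose reduction was later derandomized by Zuckerman [28].

> Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no constant $\delta>0$ can a randomized polynomial-time algorithm distinguish $n$-vertex graphs with $\chi(G)\le n^\delta$ from those with $\alpha(G)\le n^\delta$.

We may assume that $G$ has no isolated vertices and that $n$ is a power of $\sigma$. To arrange this, add a vertex adjacent to all others. Then replace each vertex by between $1$ and $\sigma$ nonadjacent copies to reach the next power of $\sigma$. This adds one to $\chi$ and multiplies $\alpha$ by at most $\sigma$, which is absorbed by starting from $\delta/2$.

**Theorem 2.** *Fix $\sigma\ge2$, $C>0$ and $0<\varepsilon<\ln\sigma/(C+1)$. There is a constant $\gamma>0$ for which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a source $p$ represented as a model and a sufficiently large integer $m$, can distinguish*
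$$\mathrm{OPT}_m(p)\le m^{-\gamma}\qquad\text{from}\qquad\mathrm{OPT}_{2m^C}(p)\ge\varepsilon.$$

*Proof.* Choose positive integers $a,b$ with $C<a/b<\ln\sigma/\varepsilon-1$. Multiplying both by a large integer, we obtain
$$a-11>Cb,\qquad \frac b{a+b}\ln\sigma>\varepsilon.\tag{9}$$
By the first inequality, we can choose $R$ so large that
$$(a-11)R-5\ge C(bR+a+21)+1.$$
The parameters of Section 3.3 then satisfy $M\ge2m^C$. Define $\gamma$ by $m^\gamma=\sqrt n$.

Take a graph $G$ from the Feige–Kilian problem with $\delta=1/t$. Draw the tables at random and construct $p$ by Lemma 2. This takes polynomial time.

If $\chi(G)\le n^{1/t}$, then Lemma 2 gives $\mathrm{OPT}_m(p)=O(\log n/n)\le m^{-\gamma}$.

Suppose instead that $\alpha(G)\le n^{1/t}$. By Lemma 4, the tables are good with probability $1-o(1)$. In that case Corollary 1 and Lemma 2 show that every model $q$ with at most $M$ states has
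$$d(p\|q)\ge\ln\sigma-\frac a{a+b}\ln\sigma-o(1),$$
which exceeds $\varepsilon$ by (9). An algorithm distinguishing the two kinds of source would therefore distinguish the two kinds of graph. ∎

**Corollary 2.** *Fix $\sigma,C,\varepsilon$ as in Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, on every input $(p,m)$, return with probability at least $2/3$ a model $q$ with at most $2m^C$ states and*
$$d(p\|q)\le\mathrm{OPT}_m(p)+\varepsilon.$$
*For some $\gamma>0$, this remains true under the promise $\mathrm{OPT}_m(p)\le m^{-\gamma}$, and also if the requirement is replaced by $d(p\|q)\le m^{\gamma/2}\,\mathrm{OPT}_m(p)$.*

*Proof.* Apply Theorem 2 with some $\varepsilon'$ strictly between $\varepsilon$ and $\ln\sigma/(C+1)$. On the first kind of source, either requirement gives $d(p\|q)\le\varepsilon+o(1)$. On the second kind, every model of the allowed size has $d(p\|q)\ge\varepsilon'$. The source is acyclic, so dynamic programming on the product of $p$ and $q$ evaluates $d(p\|q)$ to any constant accuracy in polynomial time. This separates the two cases. ∎

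### 4.3 Limits for a corpus

The same limit holds when the source is the empirical distribution $\hat p$ of a list of sentences. Minimizing $h(\hat p,q)$ is then maximum likelihood estimation. Theorem 1 applies here too, since $\hat p$ is represented by its prefix tree.

**Corollary 3.** *Fix $\sigma,C,\varepsilon$ as in Theorem 2, and fix $0<\zeta<\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a corpus and $m$, can distinguish these cases:*

- *some model with at most $m$ states has perplexity at most $\sigma e^{-\varepsilon}$ on the corpus;*
- *every model with at most $2m^C$ states has perplexity at least $\sigma e^{-\zeta}$ on the corpus.*

*Proof.* Draw $n^3MW$ independent sentences from the source in the proof of Theorem 2. If $\chi(G)\le n^{1/t}$, the model $q^*$ has loss $\frac a{a+b}\ln\sigma+o(1)\le\ln\sigma-\varepsilon$ per symbol on each of them.

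Suppose $\alpha(G)\le n^{1/t}$ and the tables are good. There are $M^{M\sigma}$ transition functions on $M$ states with a fixed initial state. For each there are $T$ indices $j$ and $2^{MW}$ events concerning $(V_{j-1},X_j)$. By Hoeffding's inequality, the frequency of one such event differs from its probability by more than $1/n$ with probability at most $2e^{-2nMW}$.

By a union bound, with probability $1-o(1)$ all these empirical laws are within total variation $1/n$ of the true ones. The proof of Corollary 1 uses only these laws and tolerates an error of $O(1/n)$. It therefore gives $h(\hat p,q)\ge(1-o(1))\ln\sigma$ for every topology and every weighting. ∎

### 4.4 Discussion

Failure transitions do not avoid the lower bound. A deterministic WFA with failure transitions is equivalent to an ordinary deterministic WFA on the same states [25, Section 3.3]. Nor does it help to measure size by transitions, since for a fixed alphabet the two measures differ by a constant factor.

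The target need not be stored as a table. A recurrent predictor that carries at most $C\log_2m$ bits between symbols and updates them deterministically is a model with at most $m^C$ states. Corollary 1 applies to it however much computation each update uses.

Our construction does rely on the target being deterministic. A nondeterministic automaton can guess the key at the start of the body, at a total cost of $\ln N$ nats, whatever the graph.

## 5 Summary and discussion

We have located the worst-case tradeoff for efficient topology selection to within one in the size exponent. To come within $\varepsilon$ nats per symbol of the best $m$-state automaton, the exponent $\ln\sigma/\varepsilon$ suffices and is attained by $k$-grams. No exponent below $\ln\sigma/\varepsilon-1$ suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Exact minimization is easy, but a polynomially small divergence from an $m$-state automaton already gives the full hardness.

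The remaining gap is open. It arises because Lemma 5 charges an automaton for the questions it remembers but not for the answers. We expect the true exponent to be $\ln\sigma/\varepsilon$, but have not proved it. Our reduction is also randomized, and it treats the alphabet and the accuracy as fixed.

These results concern worst-case sources and do not limit what heuristics achieve on natural language. They show that a substantially stronger guarantee than that of $k$-grams must assume something about the source, restrict the automata it is compared with, or give up determinism.
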